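# The slowest growth of linear recurrences over finite fields: an algebraic criterion for the joint spectral subradius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $u_n$ be a linear recurrence sequence of Laurent polynomials, in any number of variables, over a finite field, with finitely many zero terms. Pascal's rhombus modulo 2 is an example. We prove that the number of monomials of $u_n$ either exceeds a positive power of $n$ for all large $n$, or has minimal order exactly $(\log n)^\kappa$ for an integer $\kappa\ge0$. For simple nondegenerate recurrences, we determine when the joint spectral subradius of the matrices that count these monomials exceeds one. The answer is given in terms of Artin–Schreier extensions. We then characterize the linear cellular automata over finite fields that spread every nonzero finite configuration at a power rate at all large times. We also characterize the abelian cellular automata under which every Bernoulli measure of full support converges to the uniform measure.

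## 1 Introduction

The joint spectral subradius of a finite set $\mathcal M$ of matrices is
$$\check\rho(\mathcal M)=\lim_{\ell\to\infty}\min\big\{\|A_1\cdots A_\ell\|^{1/\ell}: A_i\in\mathcal M\big\}.$$
Any one product bounds it from above, whereas a lower bound has to control all products. For general matrices it cannot be approximated by an algorithm [14]. Protasov, Jungers and Blondel [13] obtained lower bounds by conic programming, with guaranteed accuracy when the matrices have an embedded pair of invariant cones.

One of their applications is *Pascal's rhombus*,
$$u_0=1,\qquad u_1=1+x+x^2,\qquad u_n=(1+x+x^2)u_{n-1}+x^2u_{n-2}.$$
The number of odd coefficients of $u_n$ is given by a product of nonnegative matrices selected by the binary digits of $n$ [5]. A computation in [13] shows that their subradius is at least $1.618$, and the exact value was found in [7]. So *every* late row of the rhombus has at least $n^{0.69}$ odd entries. In Pascal's triangle, by contrast, infinitely many rows have only two.

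Such computations handle one recurrence at a time, and they do not explain this difference. Here we explain it for all linear recurrences of Laurent polynomials over finite fields. Write $|u|$ for the number of monomials of $u$. Our results are the following.

* If only finitely many $u_n$ vanish, then either $|u_n|\ge n^\delta$ for some $\delta>0$ and all large $n$, or $\liminf|u_n|/(\log n)^\kappa$ is positive and finite for an integer $\kappa\ge 0$ (Theorem 1).
* For a simple nondegenerate recurrence $u_n=\sum b_it_i^n$, the counting matrices have subradius one exactly when the terms $b_it_i^n$ eventually lie in an explicit ring $\mathcal S$ of algebraic functions (Theorem 2).
* The same ring determines whether the powers of a polynomial matrix $T$ obey a power law, and whether all nonzero orbits $T^nv$ do (Theorems 3 and 4).

The first statement is not a general property of nonnegative matrices. Consider $2^{\#\text{ones}}+\sum 2^{\text{length}}$, where the sum is over the maximal runs of zeros in the binary expansion of $n$. This function is also given by products of nonnegative integer matrices, and its minimal order is $\exp\Theta(\sqrt{\log n})$.

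**Earlier work.** Counting monomials by matrices goes back to Willson [15]; see also [3]. For cellular automata, the growth of $|T^nv|$ was introduced by Pivato and Yassawi [12] as a tool to prove convergence of measures. Hellouin de Menibus, Salo and Theyssier [9] characterized the automata for which $|T^nv|\to\infty$ along a set of times of density one, and gave the first examples where this holds along all times. Kapustin and Radamovich [10] pointed out the difficulty of checking the latter property.

The closest result we know is the recent preprint [16]. It proves, for aperiodic Clifford automata, that the weight tends to infinity at least logarithmically. We claim no novelty for the logarithmic bound in the reversible case. Our contribution is the power law, the exact conditions under which it fails, and the list of the other possible rates. We do not assume reversibility.

We use the Cartier operators from the proof of Christol's theorem [2], and Derksen's theorem on zeros of recurrences [4]. The special role of the times $\alpha Q^h+\beta$, with $Q$ a power of the characteristic, is familiar from [4, 11]. The link between sparse algebraic functions and Artin–Schreier extensions is due to Albayrak and Bell [1], for series in one variable. We prove the form of it that we need.

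**Outline.** Section 2 collects the tools. Section 3 proves the dichotomy, and Section 4 the algebraic criteria. Section 5 applies them to Pascal's rhombus, to randomization and to Clifford automata. Two auxiliary proofs are in the appendices.

## 2 Notation and auxiliary results

Fix a prime $p$ and let $k=\overline{\mathbb F}_p$. Let $R=k[x_1^{\pm1},\dots,x_D^{\pm1}]$, let $K$ be its field of fractions, and let $\Omega$ be a separable closure of $K$. The *weight* $|u|$ of a vector or matrix over $R$ is the number of exponents $a\in\mathbb Z^D$ for which $x^a$ occurs in some entry. It is subadditive and submultiplicative. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Recurrences

A *recurrence* is a sequence $u_n\in R^r$, $n\geq0$, satisfying $u_{n+d}=f_1u_{n+d-1}+\dots+f_du_n$ with $f_i\in R$. We call it *standard* if
$$u_n=\sum_{i=1}^d b_it_i^n\qquad(n\ge0), \tag{1}$$
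where $d\ge1$, the vectors $b_i\in\Omega^r$ are nonzero, the *roots* $t_i\in\Omega^*$ are integral over $R$, and no $t_i/t_j$ with $i\ne j$ is a root of unity. The representation (1) is unique, so $\mathrm{Gal}(\Omega/K)$ permutes the pairs $(b_i,t_i)$.

A square matrix over $R$ is *standard* if it is diagonalizable over $\Omega$ and no quotient of two distinct nonzero eigenvalues is a root of unity. Every square matrix has a standard power. Indeed, a large power of $p$ removes the nilpotent part and makes the eigenvalues separable, and a further power removes the roots of unity. Applying this to a companion matrix, we see that for any recurrence there is $M$ such that each subsequence $(u_{Mn+j})_n$, $M\le j<2M$, is zero or standard.

### 2.2 Cartier operators

Let $I_j=\{0,\dots,p^j-1\}^D$. Since $k$ is perfect and $\Omega/K$ is separable, every $f\in\Omega$ has a unique expansion
$$f=\sum_{a\in I_j}x^a(\Lambda_a^jf)^{p^j}.$$
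The maps $\Lambda_a^j$ are additive and preserve $R$ and every field between $K$ and $\Omega$. We apply them entrywise to arrays. They satisfy
$$\Lambda_a^j(fg^{p^j})=g\,\Lambda_a^jf,\qquad \Lambda_{a'}^\ell\Lambda_a^j=\Lambda_{a+p^ja'}^{j+\ell},\qquad |u|=\sum_{a\in I_j}|\Lambda_a^ju|\quad(u\in R^r).$$
Let $N_j(f)$ be the number of $a\in I_j$ with $\Lambda_a^jf\neq0$. It is nondecreasing in $j$, and subadditive and submultiplicative in $f$. Also $N_j(f^p)\le N_j(f)$, and $N_j(u)\le|u|$ for $u\in R^r$.

The next lemma is a variant of the usual finiteness argument [2, 4]. It is proved in Appendix A.

**Lemma 1.** *For $b\in\Omega$ and $\tau\in\Omega^*$, the set $V(b,\tau)=\{\Lambda_a^j(b\tau^s): j\ge0,\ a\in I_j,\ |s|\le p^j\}$ is finite.*

A *section* of the standard recurrence (1) is a sequence
$$w_m=\Lambda_a^j\,u_{s+p^jm}=\sum_i\psi_it_i^m,\qquad \psi_i=\Lambda_a^j(b_it_i^s),\qquad 0\le s<p^j. \tag{2}$$
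By Lemma 1 there are finitely many sections. Each nonzero one is standard once its zero terms $\psi_it_i^m$ are deleted.

We also have $\Lambda_a^hu_{s+p^h}=\sum_it_i\Lambda_a^h(b_it_i^s)$. For fixed $s\ge0$, this takes finitely many values as $h$ and $a$ vary. Hence
$$|u_{s+p^h}|\le C_s\sum_iN_h(b_it_i^s). \tag{3}$$

**Lemma 2.** *Let $W$ be a finite set of arrays that is stable under the $\Lambda^1_a$. For $\varphi\in W$ and $Y\subset W$, put $N_\ell(\varphi,Y)=\#\{a\in I_\ell:\Lambda_a^\ell\varphi\in Y\}$. There are $\pi\ge1$ and $\lambda>1$ such that, on every residue class of $\ell$ modulo $\pi$, each of these functions is eventually zero, or of exact order $\ell^\iota$ for an integer $\iota\ge0$, or eventually at least $\lambda^\ell$.*

This is the classical asymptotics of the number of words of length $\ell$ in a regular language [6, Chapter V].

### 2.3 Sparse functions

Let $\mathcal S_0$ be the union of the rings $R_M=k[x_1^{\pm1/M},\dots,x_D^{\pm1/M}]\subset\Omega$ with $p\nmid M$. Let $\Gamma$ be the group of nonzero monomials $\gamma x^\alpha$ of $\mathcal S_0$, with $\gamma\in k^*$.

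**Definition 1.** *The ring $\mathcal S$ of sparse functions is the smallest subring of $\Omega$ that contains $\mathcal S_0$ and contains every $y$ with $y^p-y\in\mathcal S$.*

Let $F_0$ and $F$ be the fields of fractions of $\mathcal S_0$ and $\mathcal S$. Both rings are stable under $\mathrm{Gal}(\Omega/K)$.

**Proposition 1.** *Let $f\in\Omega$.*

*(a) $N_j(f)$ is bounded if and only if $f\in\mathcal S_0$. If $f\in\Gamma$, then $N_j(f)=1$.*

*(b) $N_j(f)$ is polynomially bounded if and only if $f\in\mathcal S$. Otherwise $N_j(f)\ge c\lambda^j$ for some $\lambda>1$.*

*(c) $\mathcal S_0$ and $\mathcal S$ are the integral closures of $R$ in $F_0$ and $F$. The extension $F/K$ is unramified over the torus $\operatorname{Spec}R$, and $\mathrm{Gal}(F/F_0)$ is a pro-$p$ group.*

The proof is in Appendix B.

### 2.4 Digits

Let $m_0,m_1,\dots$ be the base $p$ digits of an integer $m\geq0$, padded with zeros. A position $i\geq0$ is a *break* if $(m_i,m_{i+1})$ is neither $(0,0)$ nor $(p-1,p-1)$. For $m\ge1$, the leading position is the last break. Cutting after every break divides the digits into *blocks*.

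We write $J(m)$ for the number of breaks, $J_\ell(m)$ for the number of breaks at positions below $\ell$, and $G(m)$ for the largest length of a block.

A block of length $\ell\ge2$ consists only of $0$'s or only of $(p-1)$'s. If it occupies the positions $j,\dots,j+\ell-1$, then
$$m=s+p^{j+\ell}m',\qquad m'\ge1,\qquad |s|\le p^j,\qquad\text{and }|s|\ge p^{j-1}\text{ if }j\ge1. \tag{4}$$
Here $s$ is the residue of $m$ modulo $p^j$ in the first case, and this residue minus $p^j$ in the second. The last inequality holds because $j-1$ is a break.

**Lemma 3.** *Let $e\ge1$.*

*(a) A nonnegative sum of $B$ terms $\pm p^i$ has at most $3B$ breaks.*

*(b) $J_\ell(em)\le C_e(J_\ell(m)+1)$.*

*(c) If $em$ has $B$ breaks at positions $\ge\ell$, then $J(e\lfloor m/p^\ell\rfloor)\ge B-3e$.*

*Proof.* Adding $p^i$ can create or destroy breaks only at $i-1$ and on the two sides of the digit where the carry stops. So it changes $J$ by at most 3. This gives (a). It also gives (c), because $0\le\lfloor em/p^\ell\rfloor-e\lfloor m/p^\ell\rfloor<e$.

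Each block contributes to $m$ a sum of at most $p$ terms $\pm p^i$. Hence $J(em)\le3peJ(m)$ by (a). Apply this to $m\bmod p^\ell$, and note that reduction modulo $p^\ell$ changes $J_\ell$ by at most one. This gives (b). ∎

## 3 Main results

A *ray* is a sequence of nonnegative integers $n_h=\alpha Q^h+\beta$, $h\ge0$, where $Q>1$ is a power of $p$, and $\alpha>0$ and $\beta$ are rational.

**Theorem 1.** *Let $u_n\in R^r$ be a recurrence with finitely many zero terms. Exactly one of the following holds.*

*(a) There is $\delta>0$ such that $|u_n|\ge n^\delta$ for all large $n$.*

*(b) There is an integer $\kappa\ge0$ such that $|u_n|\ge c(\log n)^\kappa$ for all large $n$, and $|u_n|=O((\log n)^\kappa)$ along some ray.*

We first bound $N_\ell$ from below for a single term $bt^n$. We then show that the terms of (1) cannot cancel if the leading digits of $n$ are complicated. When they are not, a fixed multiple of $n$ has a long block, and we compare $n$ with a ray through it.

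### 3.1 A single term

**Proposition 2.** *Let $b,t\in\Omega^*$. The constants below do not depend on $n$ or $\ell$.*

*(a) If $t\notin\Gamma$, there is $e_1$ prime to $p$ such that, for each multiple $e$ of $e_1$,*
$$N_\ell(bt^n)\ge c\,2^{cJ_\ell(en)}\qquad(n\ge1,\ \ell\ge0).$$

*(b) If no positive power of $t$ lies in $F$, there is $e_1$ prime to $p$ such that*
$$N_\ell(bt^n)\ge c\,2^{c(\ell-2G(e_1n))}\qquad(n\geq1,\ 0\le\ell\le\log_pn).$$

*(c) Suppose that a finite extension of $K$ in $\Omega$ containing $b$ and $t$ has a discrete valuation with $\operatorname{ord}x_i=0$ for all $i$, $\operatorname{ord}t=0$ and $\operatorname{ord}b<0$. Then $N_\ell(bt^n)\ge c\,2^{c\ell}$ for all $n,\ell\geq0$.*

*Proof.* To $f\ne0$ we attach a rooted tree. Its vertices at depth $j$ are the $a\in I_j$ whose *value* $\Lambda_a^jf$ is nonzero, and the parent of $a$ is $a\bmod p^{j-1}$. Every vertex has a child, and there are $N_j(f)$ vertices at depth $j$.

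*Part (c).* Normalize the valuation to have integer values. All values in the tree of $bt^n$ have the form $\varphi t^{n'}$ with $\varphi\in V(b,t)$. So their orders exceed $-p^H$ for some fixed $H\geq1$.

Let a vertex have a value $f$ of negative order, and write $f=\sum_{a\in I_H}x^ag_a^{p^H}$. Some $g_a$ has negative order. If only one did, we would have $\operatorname{ord}f\le-p^H$. So the number of vertices of negative order at least doubles every $H$ levels. The root is such a vertex, and (c) follows.

*Preparation for (a) and (b).* In both cases $t\notin\Gamma$. Let $E=K(b,t)$. The group $E^*/k^*$ is free abelian, since it embeds in the group of divisors of a normal projective model of $E$. Its subgroup $(\Gamma\cap E)/k^*$ is the saturation of the subgroup generated by the $x_i$. Here we use that $x^a$ is a $p$-th power in $\Omega$ only if $a\in p\mathbb Z^D$. Hence $E^*/(\Gamma\cap E)$ is free abelian too.

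We can therefore write $t=\gamma\tau^{e}$, with $\gamma\in\Gamma$, $\tau\in E$ and $e\ge1$, and find a homomorphism $\nu:E^*\to\mathbb Z$ with $\nu(\tau)=1$ and all $\nu(x_i)=0$. Multiplication by an element of $\Gamma$ does not change $N_\ell$. So we may study the tree of $b\tau^m$, where $m=en$.

We prove the estimates with this $e$. Multiplication by $p^i$ shifts the digits, so it lowers $J_\ell$ by at most $i$ and raises $G$ by at most $i$. The estimates thus also hold for the part $e_1$ of $e$ prime to $p$. Lemma 3(b) then extends (a) to the multiples of $e_1$.

Put $V=V(b,\tau)\setminus\{0\}$. The values at depth $j$ have the form $\varphi\tau^{\lfloor m/p^j\rfloor}$ with $\varphi\in V$. Choose $H\ge1$ with $|\nu(\varphi)|<p^H$ on $V$. We claim:

(∗) *If $i\ge H$ is a break of $m$, every vertex at depth $i-H$ has at least two descendants at depth $i+2$.*

Otherwise its value is $x^ag^{p^{H+2}}$ with $g\in E^*$. Applying $\nu$ gives
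$$\lfloor m/p^{i-H}\rfloor\equiv-\nu(\varphi)\pmod{p^{H+2}}.$$
Since $|\nu(\varphi)|<p^H$, the digits $m_i,m_{i+1}$ are both $0$ or both $p-1$. This is a contradiction.

*Part (a).* Among the breaks in $[H,\ell-2]$ we can choose at least $(J_\ell(m)-H-1)/(H+2)$ that are $H+2$ or more apart. By (∗), each of them at least doubles the number of vertices.

*Part (b).* No positive power of $\tau$ lies in $F$. Hence, for each $\varphi\in V$, at most one integer $s$ has $\varphi\tau^s\in F$. Enlarge $H$ so that all these integers satisfy $|s|<p^H$. By Proposition 1(b), there are $c>0$ and $\lambda>1$ with $N_h(\psi)\ge c\lambda^h$ for all $\psi\in V\setminus F$ and $h\geq0$. We claim:

(∗∗) *If a break $i\ge H$ is followed by a block of length $\ell'\ge2$, every vertex at depth $i-H$ has at least $c\lambda^h$ descendants at depth $i+1+h$, for $0\le h\le\ell'$.*

By (4), the trees of $b\tau^m$ and $b\tau^s$ agree up to depth $i+1+\ell'$, for some $s$ with $p^i\le|s|\le p^{i+1}$. In the second tree, the value of our vertex is $\varphi\tau^{s'}$, where $\varphi\in V$ and $s'=\lfloor s/p^{i-H}\rfloor$. As $|s'|\ge p^H$, this value is outside $F$. Since $F$ is a field containing $K$, some descendant at depth $i+1$ also has a value $\psi\notin F$. As $|s|\le p^{i+1}$, we have $\psi\in V$. This proves (∗∗).

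Now let $i\ge H$ be a break, and let $i'$ be the first break with $i'\ge i+H+2$, if there is one. Let $i''$ be the break preceding $i'$, so that $i\le i''\le i+H+1$. Consider the descendants at depth $i'-H$ of any vertex at depth $i-H$. By (∗) there are at least two. If $i'-i\ge2H+3$, then (∗∗) applied at $i''$ gives at least $c\lambda^{i'-i-2H-2}$. Together these bounds give at least $\mu^{i'-i}$ descendants, for a fixed $\mu>1$.

We may assume $\ell>H+G(m)$, as otherwise (b) is trivial. Start at the first break $\ge H$, which is at most $H+G(m)$. Repeat the step $i\mapsto i'$ as long as $i'$ exists and is at most $\ell$. Since $m$ has more than $\ell$ digits, we stop at a break $\ge\ell-G(m)-H-2$. Hence $N_\ell(b\tau^m)\ge\mu^{\ell-2G(m)-2H-2}$. ∎

### 3.2 Sums of terms

Derksen's theorem [4, Theorem 2.7] concerns a nonzero sequence $\sum\beta_it_i^m$ in a field of characteristic $p$, where the $t_i$ are nonzero and no $t_i/t_j$ with $i\ne j$ is a root of unity. It states that the set of zeros is the union of a finite set and finitely many sets
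$$\{c_0+c_1q^{k_1}+\dots+c_gq^{k_g}: k_1,\dots,k_g\in\mathbb N\}\cap\mathbb N.$$
In each of them $q$ is a power of $p$ and all $(q-1)c_i$ are integers.

**Lemma 4.** *Let $u$ be standard. There is $e_0$ prime to $p$ such that every multiple $e$ of $e_0$ has an integer $B$ with the following property. If $en$ has more than $B$ breaks at positions $\ge\ell$, then $|u_n|\ge N_\ell(b_it_i^n)$ for all $i$.*

*Proof.* Apply Derksen's theorem to a nonzero coordinate of each nonzero section of $u$. Let $e_0$ be the product of the numbers $q-1$ that occur. By Lemma 3(a), $J(em)$ is bounded on the zeros $m$ of the nonzero sections.

By Lemma 3(c), if $B$ is large, then $m=\lfloor n/p^\ell\rfloor$ is not such a zero. Now use (2) with $j=\ell$ and $s=n\bmod p^\ell$. If $\Lambda_a^\ell(b_it_i^n)=\psi_it_i^m$ is nonzero, the section is nonzero, and so $\Lambda_a^\ell u_n=w_m\ne0$. ∎

**Proposition 3.** *Let $u$ be standard, with a root outside $\Gamma$. There is $e_0$ prime to $p$ such that, for each multiple $e$ of $e_0$, we have $|u_n|\ge c\,2^{cJ(en)}$ whenever $u_n\ne0$.*

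*Proof.* Take a common multiple of the integers given by Lemma 4 and Proposition 2(a). If $J(en)\le B$ there is nothing to prove. Otherwise choose $\ell$ so that $en$ has exactly $B+1$ breaks at positions $\ge\ell$. Then $J_\ell(en)=J(en)-B-1$, and the two results give the bound. ∎

Suppose now that $u$ is standard and has finitely many zero terms. Let $\kappa$ be the least nonnegative integer such that $|u_{n_h}|=O(h^\kappa)$ along some ray. Put $\kappa=\infty$ if there is none.

**Proposition 4.** *For every $e$ prime to $p$ there are $c>0$ and $\lambda>1$ with the following property. If $u_n\ne0$ and $en$ has a block at the positions $j,\dots,j+\ell-1$, then*
$$N_{j+\ell}(u_n)\ge\begin{cases}c\,\ell^\kappa&\text{if }\kappa<\infty,\\ c\,\lambda^\ell&\text{if }\kappa=\infty.\end{cases}$$

*Proof.* Choose $\tau_i\in\Omega$ with $\tau_i^e=t_i$. Let $W$ be the set of all tuples $(\Lambda_a^{j'}(b_i\tau_i^s))_i$ with $j'\geq0$ and $|s|\le p^{j'}$. It is finite and stable under the $\Lambda_a^1$. Take $\pi$ as in Lemma 2, and replace it by a multiple so that $p^\pi\equiv1\pmod e$.

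Bounded values of $\ell$ are absorbed in $c$, so assume $\ell\ge2$. Write $en=s+p^{j+\ell}m$ as in (4). Then
$$n_h=(s+p^{j+\ell+\pi h}m)/e$$
is a ray with $n_0=n$. For $a'\in I_{j+\ell+\pi h}$ we have
$$\Lambda_{a'}^{j+\ell+\pi h}u_{n_h}=\sum_i\tau_i^m\,\Lambda_{a'}^{j+\ell+\pi h}(b_i\tau_i^s). \tag{5}$$
Put $Y=\{\psi\in W:\sum_i\tau_i^m\psi_i\ne0\}$ and $\varphi_a=(\Lambda_a^j(b_i\tau_i^s))_i\in W$. Then
$$N_{j+\ell+\pi h}(u_{n_h})=\sum_{a\in I_j}N_{\ell+\pi h}(\varphi_a,Y). \tag{6}$$
For fixed $n$, the right side of (5) takes finitely many values. So $|u_{n_h}|$ is at most $C_n$ times the sum in (6).

The terms $u_{n_h}$ are nonzero for large $h$. By the definition of $\kappa$, one of the functions $N_\bullet(\varphi_a,Y)$ is therefore exponential, or polynomial of degree at least $\kappa$, on the residue class of $\ell$. If $\kappa=\infty$, it is exponential.

There are only finitely many triples consisting of $\varphi\in W$, $Y\subset W$ and a residue class. So the lower bounds of Lemma 2 hold with constants and thresholds that do not depend on $n$. Taking $h=0$ in (6) completes the proof. ∎

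The following condition on a standard recurrence is central to the rest of the paper:
$$b_it_i^s\in\mathcal S^r\quad\text{for all }i\text{ and all large }s. \tag{S}$$

**Lemma 5.** *Let $u$ be standard.*

*(a) If $t_i\notin\mathcal S$, then no positive power of $t_i$ lies in $F$.*

*(b) If all $t_i$ lie in $\mathcal S$ and (S) fails, then some $t_i$ and some entry of $b_i$ satisfy the hypothesis of Proposition 2(c).*

*Proof.* (a) Since $t_i$ is integral, $t_i\notin F$. Some element of $\mathrm{Gal}(\Omega/F)$ sends it to another root $t_j$, and $t_j^M\ne t_i^M$ for all $M\geq1$.

(b) Solving a Vandermonde system shows that the entries of the $b_i$ lie in $E=K(t_1,\dots,t_d)\subset F$. The integral closure of $R$ in $E$ is a normal Noetherian domain contained in $\mathcal S$. An entry $b$ of $b_i$ has negative order at finitely many of its primes of height one. If $t_i$ has positive order at all of these, then $bt_i^s\in\mathcal S$ for large $s$. As (S) fails, for some $i$ and $b$ there is such a prime where $t_i$ has order zero. The $x_j$ are units, so they have order zero there too. ∎

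### 3.3 Proof of Theorem 1

The two alternatives exclude each other. By Section 2.1 we may assume that $u$ is standard: rays in a subsequence $Mn+j$ give rays in $n$, and we take the smallest exponent among these subsequences. Define $\kappa$ as above. We must prove (a) if $\kappa=\infty$, and $|u_n|\ge c(\log n)^\kappa$ otherwise. Let $n$ be large.

*Case 1: (S) fails.* By Lemma 5 and Proposition 2(b),(c), there are an index $i$ and an integer $e_1$ prime to $p$ such that
$$N_\ell(b_it_i^n)\ge c\,2^{c(\ell-2G(e_1n))}\qquad(\ell\le\log_pn). \tag{7}$$
Take $e$ prime to $p$ and $B$ from Lemma 4. Put $L=\lfloor\log_pn\rfloor$ and $\varepsilon=1/(8B+8)$.

If $G(en)$ or $G(e_1n)$ is at least $\varepsilon L$, Proposition 4 gives the required bound.

Otherwise put $\ell=\lfloor L/2\rfloor$. All blocks of $en$ are shorter than $\varepsilon L$, so it has at least $1/(2\varepsilon)>B$ breaks at positions $\ge\ell$. Lemma 4 and (7) give $|u_n|\ge c\,2^{cL/4}$. This is a positive power of $n$, which suffices for every $\kappa$.

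*Case 2: (S) holds.* By (3) and Proposition 1, $\kappa$ is finite. We may assume $\kappa\ge1$.

If $t_i\in\Gamma$, its conjugates differ from it by roots of unity. Hence it is fixed by the Galois group, and so is $b_i$. Thus $t_i$ is a monomial of $R$, and (S) gives $b_i\in R^r$. The sum $u_n'$ of these terms therefore has weight at most a constant $C_0$. In particular, since $\kappa\geq1$, some root is outside $\Gamma$.

Choose $e$ prime to $p$ for which Proposition 3 applies to every section of $u$ that has a root outside $\Gamma$. This includes $u$ itself. Let $L$ be the number of digits of $en$, and number its blocks from the top. Since $\sum1/(2i^2)<1$, for some $i$ the $i$-th block has length $\ell\ge L/(2i^2)$.

If $i\ge L^{1/4}$, Proposition 3 gives $|u_n|\ge c\,2^{cL^{1/4}}$, which suffices.

Otherwise $\ell\ge\sqrt L/2$. Let the block occupy the positions $j,\dots,j+\ell-1$, and put $m=\lfloor n/p^{j+\ell}\rfloor$. By Proposition 4, at least $c\ell^\kappa$ of the vectors $\Lambda_a^{j+\ell}u_n$ are nonzero. Each is the $m$-th term of a section. If all roots of that section lie in $\Gamma$, the vector equals $\Lambda_a^{j+\ell}u_n'$. This happens for at most $C_0$ of the nonzero vectors.

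By Lemma 3(c), $J(em)\ge i-1-3e$. So each of the remaining vectors has weight at least $c\,2^{ci}$, by Proposition 3. Summing these weights gives
$$|u_n|\ge c\,\ell^\kappa\,2^{ci}\ge c\,L^\kappa\,\frac{2^{ci}}{i^{2\kappa}}\ge c\,L^\kappa.\qquad∎$$

## 4 The algebraic criteria

### 4.1 Growth along a ray

Let $u$ be standard. Write a ray as $n_h=(s+mQ^h)/e$ with integers $s$, $m\ge1$ and $e\ge1$, where $p\nmid e$. One can always take $e=Q-1$, since $\alpha(Q-1)=n_1-n_0$.

Choose $\tau_i$ with $\tau_i^e=t_i$, and a basis $\eta_1,\dots,\eta_g$ of the $\mathbb F_Q$-span of the $\tau_i^m$. Write $\tau_i^m=\sum_lc_{il}\eta_l$ with $c_{il}\in\mathbb F_Q$. Then
$$u_{n_h}=\sum_ly_l\,\eta_l^{Q^h},\qquad y_l=\sum_ic_{il}\tau_i^sb_i. \tag{8}$$

To treat two cases at once, let $\mathcal O$ be $\mathcal S$ or $\mathcal S_0$. Call the ray *$\mathcal S$-slow* if $|u_{n_h}|$ is polynomially bounded in $h$, and *$\mathcal S_0$-slow* if it is bounded.

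**Lemma 6.** *If the ray is $\mathcal O$-slow, then all $y_l$ lie in $\mathcal O^r$. If moreover $b_1,\dots,b_d$ are linearly independent over $\Omega$, then all $t_i$ lie in $\mathcal O$.*

*Proof.* Let $Q=p^\pi$. For $0\le j<g$ we have
$$\Lambda_a^{\pi h}u_{n_{h+j}}=\sum_l\eta_l^{Q^j}\Lambda_a^{\pi h}y_l.$$
The Moore matrix $(\eta_l^{Q^j})$ is invertible, because the $\eta_l$ are independent over $\mathbb F_Q$. Hence $N_{\pi h}(y_l)\le\sum_{j<g}|u_{n_{h+j}}|$. Proposition 1 gives the first claim.

Let $\sigma$ be an automorphism of $\Omega$ fixing $\mathcal O$ pointwise. Suppose it sends $(b_i,t_i)$ to $(b_{i'},t_{i'})$. Then $\sigma\tau_i=\zeta\tau_{i'}$ with $\zeta^e=1$. Comparing the coefficients of $b_{i'}$ in $\sigma y_l=y_l$ gives $c_{i'l}=\zeta^sc_{il}$ for all $l$. So $\tau_{i'}^m=\zeta^s\tau_i^m$, whence $t_{i'}^m=t_i^m$ and $i'=i$. Thus $t_i$ lies in the field of fractions of $\mathcal O$. Being integral, it lies in $\mathcal O$. ∎

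### 4.2 The joint spectral subradius

For a standard recurrence $u$, define matrices $A_0,\dots,A_{p-1}$, indexed by its nonzero sections, by
$$A_s(w,w')=\#\{a\in I_1:\ \Lambda_a^1w_{s+pm}=w'_m\text{ for all }m\}.$$
Put $\mathcal M(u)=\{A_0,\dots,A_{p-1}\}$. The vector $z(n)=(|w_n|)_w$ satisfies $z(s+pn)=A_sz(n)$, so these matrices count the monomials of $u_n$.

Let $s=\sum_{j<\ell}s_jp^j$ with digits $s_j$. The row of $A_{s_0}\cdots A_{s_{\ell-1}}$ indexed by $w_m=\sum\psi_it_i^m$ has sum
$$N_\ell\big((\psi_it_i^s)_i\big). \tag{9}$$
This is at least one, so $\check\rho(\mathcal M(u))\ge1$.

**Theorem 2.** *For a standard recurrence, $\check\rho(\mathcal M(u))=1$ if and only if (S) holds.*

*Proof.* Suppose $b_it_i^s\in\mathcal S^r$ for all $i$ and all $s\ge s^*$. For a section with $\psi_i=\Lambda_a^j(b_it_i^{s'})$ we have
$$\psi_it_i^{s^*}=\Lambda_a^j(b_it_i^{s'+p^js^*}).$$
This lies in $\mathcal S^r$, since $\mathcal S$ is stable under the Cartier operators by Proposition 1(b). By (9), the products given by the digits of $s^*$ followed by zeros grow polynomially. So $\check\rho=1$.

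Suppose that (S) fails and all $t_i$ lie in $\mathcal S$. By Lemma 5(b), Proposition 2(c) and (9), the row indexed by $u$ has sum at least $c\,2^{c\ell}$ in every product of length $\ell$. So $\check\rho>1$.

Finally, suppose that some $t_i$ is outside $\mathcal S$. Fix $j$ with $p^j\ge d$, and consider $\tilde u_n=(u_{l+p^jn})_{0\le l<d}$. This is a standard recurrence with roots $t_i^{p^j}$. Its coefficient vectors $(b_it_i^l)_l$ are linearly independent by Vandermonde's determinant, so it has no zero term. By Lemmas 5(a) and 6 it has no $\mathcal S$-slow ray. Theorem 1 gives $|\tilde u_n|\ge n^\delta$ for large $n$.

On the other hand, $|\tilde u_n|\le C\|z(n)\|$. For $n=s+p^\ell$ we have $z(n)=A_{s_0}\cdots A_{s_{\ell-1}}z(1)$. Hence every long product of length $\ell$ has norm at least $cp^{\delta\ell}$. ∎

### 4.3 Powers of a matrix

An $r\times r$ matrix $T$ over $R$ is a linear cellular automaton on $\mathbb Z^D$. The vectors $v\in R^r$ are its finite configurations.

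**Theorem 3.** *Suppose that $T$ is not nilpotent. Let $U$ be a standard power of $T$, with distinct nonzero eigenvalues $t_i$ and spectral projectors $P_i$. The following are equivalent:*

*(i) $|T^n|\ge n^\delta$ for some $\delta>0$ and all large $n$;*

*(ii) $\check\rho(\mathcal M(u))>1$ for the recurrence $u_n=U^{n+1}$;*

*(iii) there is no $j\ge0$ for which all the matrices $t_i^jP_i$ have entries in $\mathcal S$.*

*Moreover, $|T^n|$ is bounded on an infinite set of $n$ if and only if, for some $j\ge0$, all the $t_i^jP_i$ have entries in $\mathcal S_0$.*

*Proof.* If $U=T^M$, then $|U^{\lceil n/M\rceil}|\le C|T^n|$. So $T^n$ and $u_n$ fall in the same case of Theorem 1, with the same $\kappa$.

Multiplying by $U$ shows that a condition on the $t_i^jP_i$ as in the statement persists when $j$ increases. Thus (iii) is the negation of (S), and Theorem 2 shows that (ii) and (iii) are equivalent. It remains to prove that an $\mathcal O$-slow ray exists if and only if all $t_i^jP_i$ have entries in $\mathcal O$ for some $j$. Sufficiency follows from (3).

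Conversely, take an $\mathcal O$-slow ray. Since $|U^{en}|\le|U^n|^e$, we may assume that its denominator is $e=1$. Let $\mathcal A$ be the set of $(\gamma_i)\in\mathbb F_Q^d$ such that $\sum_i\gamma_it_i^jP_i$ has entries in $\mathcal O$ for some integer $j$, and hence for all larger ones. The $P_i$ are orthogonal idempotents, so $\mathcal A$ is a subalgebra of $\mathbb F_Q^d$. It contains $(1,\dots,1)$.

By Lemma 6, $\mathcal A$ contains the vectors $(c_{il})_i$ of (8). These vectors separate the indices $i$, because the $t_i^m$ are distinct. A unital subalgebra of $\mathbb F_Q^d$ that separates the indices is the whole algebra. So $\mathcal A$ contains the coordinate vectors, as required. ∎

In the next theorem the eigenvalues are taken in an algebraic closure of $K$. Note that $0\in\mathcal S_0$.

**Theorem 4.** *Let $T$ be a square matrix over $R$.*

*(a) If no eigenvalue of $T$ has a positive power in $\mathcal S$, there is $\delta=\delta(T)>0$ such that every $v\ne0$ satisfies $|T^nv|\ge n^\delta$ for $n\ge n_0(v)$. Otherwise, for some $v\neq0$, the weight $|T^nv|$ is bounded by a power of $\log n$ along a ray.*

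*(b) If no eigenvalue has a positive power in $\mathcal S_0$, every $v\ne0$ satisfies $|T^nv|\ge c_v\log n$ for large $n$. Otherwise, for some $v\ne0$, the weight $|T^nv|$ is bounded along a ray.*

*Proof.* As before, we may replace $T$ by any standard power $U$, with eigenvalues $t_1,\dots,t_d$ and projectors $P_i$.

Suppose that an eigenvalue has a power in $\mathcal O$. Choose $U$ so that $t_1\in\mathcal O$. If $t_1=0$, take $v$ in the kernel of $U$. Otherwise take a nonzero $v\in R^r$ annihilated by $f(U)$, where $f$ is the minimal polynomial of $t_1$ over $K$. The nonzero vectors $P_iv$ correspond to conjugates $t_i\in\mathcal O$ of $t_1$, and have entries in $K(t_i)$. After multiplying $v$ by a nonzero element of $R$, these entries are integral, and so lie in $\mathcal O$. By (3), the ray $p^h$ is $\mathcal O$-slow for $U^nv$.

Suppose now that no eigenvalue has a power in $\mathcal O$, and let $v\neq0$. The recurrence $U^nv=\sum t_i^nP_iv$ has linearly independent nonzero coefficient vectors, and no zero term. By Lemma 6 it has no $\mathcal O$-slow ray. Theorem 1 proves (b), and proves (a) with $\delta$ depending on $v$.

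We remove this dependence. Let $U$ be defined over $\mathbb F_q$. Expanding the coefficients of $v$ in a basis of $k$ over $\mathbb F_q$, we may assume that $v$ is defined over $\mathbb F_q$ too. Choose $j$ so that all exponents in $v$ are less than $p^j$ in absolute value.

Write $n=s+p^jm$ with $0\le s<p^j$. Choose $a$ so that the vectors $\psi_i=\Lambda_a^j(t_i^sP_iv)$ are not all zero. Their entries lie in the $\mathbb F_q$-span of the sets $x^{a'}V(b,t_i)$, where $a'\in\{-1,0,1\}^D$ and $b$ runs over the entries of $P_i$. This span is finite and does not depend on $v$. So the recurrence
$$w_m=\big(\Lambda_a^jU^{s+p^j(m+l)}v\big)_{0\le l<d}=\sum_i(\psi_it_i^l)_l\;t_i^m$$
belongs to a finite family that depends only on $U$.

Each member of this family has linearly independent nonzero coefficient vectors and no root in $\mathcal S$. By Lemma 6 and Theorem 1, $|w_m|\ge m^{\delta}$ for large $m$, with a common $\delta>0$. Finally $|w_m|\le C_v|U^nv|$, so any smaller exponent works for all $v$. ∎

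**Example 1.** Let $T$ be the companion matrix of $X^p-X-x$. It is invertible over $R$, and its eigenvalues are the elements $y+\gamma$, $\gamma\in\mathbb F_p$, where $y^p-y=x$. They have degree $p$ over $K$ and their quotients are nonconstant, so none has a positive power in $\mathcal S_0$. Theorem 4(b) gives $|T^n|\ge c\log n$. On the other hand,
$$T^{p^h}=T+(x+x^p+\dots+x^{p^{h-1}})I.$$
So $\kappa=1$. The Kronecker product $T(x_1)\otimes\dots\otimes T(x_\kappa)$ has powers of weight $|T^n|^\kappa$. Together with the identity matrix, this shows that every integer $\kappa\geq0$ occurs in Theorem 1.

**Example 2.** Let $p=2$, and let $T$ be the companion matrix of $X^3+xX+1$. The discriminant is $1$, so the projectors have no poles on the torus. The polynomial is irreducible, and its roots have valuations $1,-\frac12,-\frac12$ at infinity. So its Galois group is $S_3$, and every positive power of a root generates the same cubic field as the root.

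By Proposition 1(c), every finite quotient of $\mathrm{Gal}(F/K)$ has a normal Sylow 2-subgroup. The group $S_3$ does not. Theorem 4(a) therefore gives a power law, which here is forced by the Galois group alone.

## 5 Applications

### 5.1 Pascal's rhombus and its relatives

**Corollary 1.** *Let $f,g\in R$ be nonzero, with $f^2/g\notin k$. Suppose that some irreducible factor of $f^2+4g$ in $R$ does not divide $g$. Define*
$$u_0=1,\qquad u_1=f,\qquad u_n=fu_{n-1}+gu_{n-2}.$$
*Then $|u_n|\ge n^\delta$ for some $\delta>0$ and all large $n$, and $\check\rho(\mathcal M(u))>1$.*

*Proof.* Let $t_1,t_2$ be the roots of $X^2-fX-g$. Since $t_1/t_2+t_2/t_1+2=-f^2/g$, their quotient is not constant. So
$$u_n=\frac{t_1^{n+1}-t_2^{n+1}}{t_1-t_2}$$
is standard and has no zero term.

At a prime above the given factor, $t_1$ and $t_2$ are units and $t_1-t_2$ vanishes. Hence $\tau_i^sb_i$ is never integral, for any $s$ and any root $\tau_i$ of $t_i$. Thus (S) fails, and Theorem 2 gives $\check\rho>1$.

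On any ray we may take $\eta_i=\tau_i^m$ in (8), which gives $y_i=\tau_i^sb_i\notin\mathcal S$. By Lemma 6 no ray is $\mathcal S$-slow, and Theorem 1 applies. ∎

For the rhombus, $p=2$, $g=x^2$ and $f^2+4g=(1+x+x^2)^2$. Its rows are never sparse because the two characteristic roots meet, without vanishing, at the primitive cube roots of unity. For Pascal's triangle the only root is $1+x$, which lies in $\mathcal S_0$.

### 5.2 Randomization

Let $\mathcal G$ be a finite abelian group. An *abelian cellular automaton* is a continuous endomorphism $\Phi$ of $\mathcal G^{\mathbb Z^D}$ that commutes with the shifts. For each prime $p$ dividing the order of $\mathcal G$, it induces an automaton with alphabet $\mathcal G/p\mathcal G$. This is a matrix $T_p$ over $\mathbb F_p[x_1^{\pm1},\dots,x_D^{\pm1}]$. Below, the rings $\mathcal S_0$ and $\mathcal S$ are taken in the corresponding characteristic.

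**Corollary 2.** *(a) The measures $\Phi^n\mu$ converge to the uniform measure for every Bernoulli measure $\mu$ of full support if and only if no eigenvalue of any $T_p$ has a positive power in $\mathcal S_0$.*

*(b) There is $\delta>0$ such that the error is $O(\exp(-n^\delta))$, for every such $\mu$ and every cylinder, if and only if no eigenvalue of any $T_p$ has a positive power in $\mathcal S$.*

*Proof.* We use the Fourier method of [12, 9]. A character $\chi$ is a finite configuration over the dual group of $\mathcal G$. Write $|\chi|$ for the size of its support. For a Bernoulli measure of full support, $|\hat\mu(\chi)|\le\theta^{|\chi|}$ with some $\theta<1$. Equality holds with $\theta=1/2$ when the marginal is the average of the uniform measure and the point mass at $0$.

The Fourier coefficients of $\Phi^n\mu$ are $\hat\mu(\chi\circ\Phi^n)$. Cylinder probabilities and Fourier coefficients are finite linear combinations of each other. So both statements reduce to the growth of $|\chi\circ\Phi^n|$ for nontrivial $\chi$.

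Every such $\chi$ has a multiple $\chi'$ of prime order, and $|\chi'\circ\Phi^n|\le|\chi\circ\Phi^n|$. On the characters killed by $p$, the automaton acts by the transpose of $T_p(x^{-1})$. This matrix satisfies the same eigenvalue conditions as $T_p$. Now apply Theorem 4. Its exceptional configurations can be taken over $\mathbb F_p$, by expanding their coefficients in a basis of $k$. ∎

### 5.3 Clifford automata

Up to shifts and phases, a translation invariant Clifford automaton on a chain of qubits is a matrix in $SL_2(\mathbb F_2[x^{\pm1}])$ with trace invariant under $x\mapsto1/x$. The weight $|T^nv|$ is the number of sites on which the evolved Pauli operator acts. These automata are divided in [8] into three classes: periodic ones, with constant trace; those with gliders, which have monomial eigenvalues; and the remaining *fractal* ones. For the fractal class we improve the logarithmic bound of [16] to a power law.

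**Corollary 3.** *Let $D=1$, and let $T\in SL_2(R)$ have a nonconstant trace that is invariant under $x\mapsto1/x$. If its eigenvalues are not monomials of $R$, there is $\delta>0$ such that every $v\ne0$ satisfies $|T^nv|\ge n^\delta$ for all large $n$.*

*Proof.* The trace has poles at $0$ and $\infty$. So the two eigenvalues have different valuations there, and the characteristic polynomial splits over both completions. In particular $T$ is standard.

Suppose that an eigenvalue $t$ has a positive power in $\mathcal S$. Then $t\in\mathcal S$ by Lemma 5(a). By Proposition 1(c), $K(t)/K$ is unramified over the torus, and we have just seen that it is unramified at $0$ and $\infty$. The Riemann–Hurwitz formula gives $K(t)=K$. So $t$ is a unit of $R$, that is, a monomial. This is excluded, and Theorem 4(a) applies. ∎

## 6 Conclusion

For the matrices that count monomials in a standard recurrence, the inequality $\check\rho>1$ can be read from the roots and coefficients, without a search for invariant cones. There are two causes for it. Either a root is not sparse, or a coefficient has a pole on the torus that the powers of its root cannot remove. For the weights themselves, the only minimal orders below a power of $n$ are the integer powers of $\log n$.

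Our exponents $\delta$ are not explicit. The numerical value of $\check\rho$ still calls for methods such as those of [13, 7]. Two questions remain open. Can $\check\rho$, when it exceeds one, be bounded from below in terms of the degrees and the ramification of the roots? Is it always attained by a finite product for this class of matrices, as it is for the rhombus?

## A Proof of Lemma 1

The field $\Omega$ is separable algebraic over $\mathbb F_p(x)$. So $b$ and $\tau$ lie in a field $\mathbb F_p(x)(y)$ of some finite degree $m$, and this field is stable under the Cartier operators. Choose a nonzero $g\in\mathbb F_p[x]$ such that
$$A=\bigoplus_{i<m}\mathbb F_p[x,1/g]\,y^i$$
contains $y^m$, $b$, $\tau^{\pm1}$ and all $\Lambda_a^1(y^i)$ with $i<m$. Then $A$ is a finitely generated ring.

The ring $\mathbb F_p[x,1/g]$ is stable under $\Lambda_a^1$, because denominators can be written as $p$-th powers. The identity
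$$\Lambda_a^1(fy^i)=\sum_{a'\in I_1}\Lambda_a^1(fx^{a'})\,\Lambda_{a'}^1(y^i)$$
shows that $A$ is stable too.

Fix generators of $A$, and let $A^{(h)}$ be the $\mathbb F_p$-span of their products of degree at most $h$. This is a finite set. Each such product is a $p$-th power times one of finitely many products with all exponents below $p$. Hence $\Lambda_a^1A^{(h)}\subset A^{(h/p+C)}$ for a fixed $C$, and so $\Lambda_a^jA^{(h)}\subset A^{(h/p^j+2C)}$.

For $|s|\le p^j$ we have $b\tau^s\in A^{(C'p^j)}$. Therefore $V(b,\tau)\subset A^{(C'+2C)}$. ∎

## B Proof of Proposition 1

*Upper bounds.* If the denominators of $\alpha\in\mathbb Q^D$ are prime to $p$, then $\alpha=a+p^j\alpha'$ with $a\in I_j$ and $\alpha'$ of the same kind. So $N_j=1$ on $\Gamma$, and $N_j(f)$ is bounded for $f\in\mathcal S_0$.

The functions with polynomially bounded $N_j$ form a ring. If $y^p-y=h$, then $y=y^{p^j}-\sum_{i<j}h^{p^i}$, so $N_j(y)\le1+jN_j(h)$. This ring therefore contains $\mathcal S$.

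*Converses.* Let $f\ne0$. Consider the finite directed graph whose vertices are the nonzero elements $\Lambda_a^jf$, with an edge labelled $a$ from $g$ to $\Lambda_a^1g$ when the latter is nonzero. Then $N_j(f)$ counts the walks of length $j$ from $f$. By Lemma 2 and monotonicity, it is polynomially bounded or at least $c\lambda^j$.

Suppose that it is polynomially bounded. Then no vertex has two distinct closed walks of the same length. We show that every vertex $g$ lies in $\mathcal S$, by induction on the strongly connected components, starting from the terminal ones.

If $g$ is on no closed walk, then $g=\sum x^a(\Lambda_a^1g)^p\in\mathcal S$ by induction.

Otherwise $\Lambda_a^\ell g=g$ for some $\ell\geq1$ and $a\in I_\ell$. Every other walk of length $\ell$ from $g$ leaves its component. Indeed, if not, it could be completed to a closed walk, and suitable repetitions of the two closed walks would be distinct and of equal length. With $Q=p^\ell$, induction therefore gives
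$$g=x^ag^Q+h,\qquad h\in\mathcal S.$$
The element $y=x^{a/(Q-1)}g$ satisfies $y^Q-y=-x^{a/(Q-1)}h\in\mathcal S$. For $\gamma\in\mathbb F_Q$, put $z_\gamma=\sum_{i<\ell}(\gamma y)^{p^i}$. Then $z_\gamma^p-z_\gamma=\gamma(y^Q-y)$, so $z_\gamma\in\mathcal S$. As $\gamma$ runs over a basis of $\mathbb F_Q$ over $\mathbb F_p$, the Moore matrix $(\gamma^{p^i})$ is invertible. So $y$ is a $k$-linear combination of the $z_\gamma$. Hence $y$ and $g$ lie in $\mathcal S$, which proves (b).

Suppose that $N_j(f)$ is bounded. Then $h=0$ above, since otherwise $N_{(i+1)\ell}(g)\ge N_{i\ell}(g)+1$ for all $i$. So $y^Q=y$ and $g\in\Gamma$. The same induction gives $f\in\mathcal S_0$, which proves (a).

*Part (c).* The ring $\mathcal S$ is the directed union of the rings obtained from some $R_M$ by finitely many steps $B\mapsto B[y]$ with $y^p-y\in B$. Each $R_M$ is normal and finite étale over $R$.

If $B$ is normal, then either $y\in B$, or $X^p-X-(y^p-y)$ is irreducible over the field of fractions of $B$. This polynomial has derivative $-1$. So $B[y]$ is again normal and finite étale over $B$, of degree $1$ or $p$.

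It follows that $\mathcal S_0$ and $\mathcal S$ are normal and integral over $R$, and that $F/K$ is unramified over the torus. Every finite subextension of the Galois extension $F/F_0$ lies in a tower of extensions of degree $p$. So $\mathrm{Gal}(F/F_0)$ is a pro-$p$ group. ∎
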